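# Exponentially Fast Identification of Multiplicative Noise Directions from Adaptively Designed Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares methods identify a linear system with multiplicative noise at the usual square-root rate. We ask how fast the span of the noise directions can be identified when each rollout may be designed from the earlier ones. Every system falls into one of three algebraically defined types. In the first, finitely many transitions determine the span exactly. In the second, an adaptive algorithm has error $e^{-cT}$ after $T$ transitions, assuming only finite second moments. In a local minimax sense no method is faster than exponential, and independent rollouts achieve only polynomial rates. In the third, no design improves on $T^{-1/2}$. The types are determined for generic systems and for diffusion networks.

## I. INTRODUCTION

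Linear systems with randomly fluctuating matrices have been studied in stochastic control since the 1960s [1]. The fluctuation is commonly written as a sum of fixed matrices, the *noise directions*, multiplied by scalar noises. The span of these directions tells which linear combinations of the system's coefficients fluctuate and which are constant.

The first issue is the speed of identification. Xing, Gravell, He, Johansson and Summers [2] proposed a consistent least-squares estimator based on $n_r$ independent rollouts. They later obtained error bounds of order $n_r^{-1/2}$ [3]. They also showed that second moments determine the noise covariance only up to an equivalence class, and in the network experiment of [2] the noise directions are supplied to the estimator. Single-trajectory least squares is studied in [4], [5]. To our knowledge, it has not been asked whether the square-root rate is a real limit for the directions themselves.

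The second issue is experiment design. Under nondegenerate additive Gaussian noise, adaptive inputs of bounded power improve the constant in the square-root rate [6], [7]. Multiplicative noise offers more, because the variance of a component $w^\top x_{t+1}$ may vanish at special pairs $(w,x_t)$. These pairs are unknown, and a random state typically misses them. However, the closer an experiment comes to one, the more accurately it reveals where to go next.

We make two contributions.

- We give an adaptive algorithm that, for every system, identifies a canonical enlargement of the span of the noise directions exponentially fast. It identifies the nominal matrix modulo that space at the same rate. It needs neither stability nor the number of noise sources.
- We prove lower bounds for all adaptive experiments, which lead to a classification into three types. For almost every choice of $r<n^2$ state-noise directions in dimension $n$, identification is exact for $r<n$ and exponential for $n\le r\le 2n-6\log_2 n-6$. It is no faster than $T^{-1/2}$ for $r\ge 2n-1$. A diffusion network with uncertain edge weights is of exponential type exactly when its graph has no triangle.

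Several ingredients have precedents. Rank-deficient additive noise is known to permit variance-free estimates [8], and our elementary first type is a multiplicative analogue. Noise that vanishes at an optimum accelerates search and bandit algorithms [9], [10]. Adaptive compressive eigenvector estimation is studied in [11]. Our algorithm uses barycentric spanners [12], and its recovery from errors is analyzed by a random walk, as in noisy binary search [13]. The two enlargements below are variants of the reflexive closure of an operator space [14]. The use of real zeros in Theorem 4 follows [15], [16], and the use of Hellinger moduli for nonregular models follows [17].

Section II states the problem, Section III presents the algorithm and the main results, Section IV treats two examples, and Section V concludes. The longer proofs are in the appendices.

***Notation.*** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. For a matrix space $\mathcal S$, put $\mathcal Sz=\{Ez:E\in\mathcal S\}$. The distance $\operatorname{gap}(\mathcal S,\mathcal S')$ is the operator norm of the difference of the orthogonal projections. The constant $C$ may change from line to line. All optimizers are chosen measurably.

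## II. PROBLEM FORMULATION

The model of [2] is
$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m. \tag{1}$$
The noises $\{\bar A_t\}$ and $\{\bar B_t\}$ are independent i.i.d. sequences with zero means and finite covariances $\Sigma_A,\Sigma_B$. As in [2], initial states and inputs can be designed, and states are observed exactly.

A rollout of length one with $u_0=0$, or with $x_0=0$, is an instance of
$$y_t=\Big(M+\sum_{i=1}^r p_{i,t}M_i\Big)z_t,\qquad z_t\in\mathbb R^d. \tag{2}$$
Here $(M,\Sigma,d)$ is $(A,\Sigma_A,n)$ or $(B,\Sigma_B,m)$, and $r=\operatorname{rank}\Sigma\ge1$. The $M_i$ are reshaped orthonormal eigenvectors of $\Sigma$, scaled by the square roots of the nonzero eigenvalues. The vectors $p_t\in\mathbb R^r$ are i.i.d. with zero mean and identity covariance. We call $\mathcal S=\operatorname{span}\{M_1,\dots,M_r\}$ the *noise space*.

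An *experiment* chooses each $z_t$ as a function of $y_1,\dots,y_{t-1}$ and a random seed independent of $\{p_t\}$. Every experiment on (1), with any rollout lengths and any feedback, has this form once the random matrices of the other block are included in the seed. Lower bounds for (2) therefore cover all experiments on (1).

**Problem.** With $M$, $\Sigma$ and $r$ unknown, determine how small $\operatorname{gap}(\hat{\mathcal S},\mathcal S)$ can be made with $T$ transitions.

## III. IDENTIFICATION BASED ON ADAPTIVE ROLLOUTS

### A. Algorithm Design

Let $\mathcal X=\{wz^\top:\|w\|=\|z\|=1\}\subset\mathbb R^{n\times d}$. For $\xi=wz^\top$, the variance of $w^\top y_t$ given $z_t=z$ is
$$f(\xi)=\sum_{i=1}^r\langle M_i,\xi\rangle^2 .$$
Two covariances are equivalent in the sense of [2] exactly when they have the same $f$. Define the linear spaces
$$\begin{aligned}\mathcal S_1&=\{E:\text{ for some }\kappa,\ \langle E,\xi\rangle^2\le\kappa^2f(\xi)\text{ for all }\xi\in\mathcal X\},\\ \mathcal S_2&=\{E:\ Ez\in\mathcal Sz\text{ for almost every }z\}.\end{aligned}$$
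Both depend only on $\mathcal S$, because another basis of $\mathcal S$ changes $f$ by bounded factors. Put $\rho=\max_z\dim\mathcal Sz$.

**Lemma 1.** We have $\mathcal S\subseteq\mathcal S_1\subseteq\mathcal S_2$. If $E\in\mathcal S_2$, then $L_z=[M_1z\ \cdots\ M_rz\ \ Ez]$ has rank at most $\rho$ for every $z\in\mathbb C^d$. If $E\notin\mathcal S_2$, then $Ez\notin\mathcal Sz$ for almost every $z$.

*Proof.* The first inclusion is clear. If $E\in\mathcal S_1$ and $w\perp\mathcal Sz$, then $w^\top Ez=0$, which gives the second. A nonzero polynomial is nonzero almost everywhere, so $\dim\mathcal Sz=\rho$ for almost every $z$. Applying the same fact to the minors of $L_z$ of order $\rho+1$ proves the other statements. ∎

**Definition 1.** The noise space is of **type I** if $\mathcal S=\mathcal S_2$, of **type II** if $\mathcal S=\mathcal S_1\ne\mathcal S_2$, and of **type III** if $\mathcal S\ne\mathcal S_1$.

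The space $\mathcal S_2$ can be found by linear algebra. Let $N=nd$, and draw independent standard Gaussian vectors $z^{(1)},\dots,z^{(N)}$. Apply each of them $b+1$ times, obtaining outputs $y_{j,0},\dots,y_{j,b}$. Set
$$\mathcal V_j=\operatorname{span}\{y_{j,s}-y_{j,0}:1\le s\le b\},\qquad \hat{\mathcal S}=\{E:Ez^{(j)}\in\mathcal V_j\text{ for all }j\}. \tag{3}$$
Let $\hat M$ be any matrix with $\hat Mz^{(j)}-y_{j,0}\in\mathcal V_j$ for all $j$, or zero if there is none.

To find $\mathcal S_1$, we must learn $f$ with small *relative* error where it is nearly zero. Let $\mathcal F_1$ and $\mathcal F_2$ be the linear and the quadratic forms restricted to $\mathcal X$. Their dimensions are $N$ and $D=n(n+1)d(d+1)/4$.

Let $\phi_1,\dots,\phi_J$ be a basis of either space $\mathcal F$, and let $g>0$ be continuous on $\mathcal X$. A *$g$-design for $\mathcal F$* is a tuple $\xi_1,\dots,\xi_J\in\mathcal X$ that maximizes $|\det[\phi_i(\xi_j)/g(\xi_j)]|$. The maximum is positive, so interpolation at these points has a unique solution. By Cramer's rule, every vector $(\phi_i(\xi)/g(\xi))_i$ is a combination of the columns with coefficients in $[-1,1]$. Hence
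$$\max_{\xi\in\mathcal X}\frac{|h(\xi)|}{g(\xi)}\le\sum_{j=1}^J\frac{|h(\xi_j)|}{g(\xi_j)},\qquad h\in\mathcal F. \tag{4}$$

Algorithm 1 maintains an envelope $g_k$ and lowers it toward $f$.

> **Algorithm 1: Adaptive variance envelope**
>
> Fix a batch size $b$ and set $g_0\equiv1$. For $k=1,2,\dots$:
>
> 1. Choose a $g_{k-1}$-design $\xi_j=w_jz_j^\top$, $1\le j\le D$, for $\mathcal F_2$.
> 2. Apply each $z_j$ a total of $2b$ times, and compute $Y_j=\frac1{2b}\sum_{s=1}^b\big(w_j^\top(y_{j,2s}-y_{j,2s-1})\big)^2$.
> 3. Find $\hat f\in\mathcal F_2$ with $\hat f(\xi_j)=Y_j$, and set $g_k=\min\{2g_{k-1},\max\{g_{k-1}/2,\,2\hat f\}\}$.
> 4. Choose a $\sqrt{g_k}$-design $\zeta_j=w_j'z_j'^\top$, $1\le j\le N$, for $\mathcal F_1$. Apply each $z'_j$ once, observe $y_j'$, and solve $\langle\hat M_k,\zeta_j\rangle=w_j'^\top y_j'$ for $\hat M_k$.
> 5. Form $G_k(E)=\sum_j\langle E,\zeta_j\rangle^2/g_k(\zeta_j)$. Let $\hat{\mathcal S}_k$ be the span of the eigenvectors of this quadratic form with eigenvalues at most $k^3$.

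### B. Theoretical Rate Analysis

#### 1) Upper bounds

**Theorem 1.** With probability one, the estimator (3) satisfies $\hat{\mathcal S}=\mathcal S_2$ and $\hat M-M\in\mathcal S_2$ for all large $b$. If $p_t$ has a density, then $b=n$ suffices.

*Proof.* See Appendix A.

**Theorem 2.** There is $b_0$, depending only on $n$, $d$ and the law of $p_t$, with the following property. For every system (2) and every $b\ge b_0$ there is $c>0$ such that, with probability one, for all large $k$,
$$\operatorname{gap}(\hat{\mathcal S}_k,\mathcal S_1)+\operatorname{dist}(\hat M_k-M,\mathcal S_1)\le e^{-cT}.$$
Here $T=k(2bD+N)$ is the number of transitions used.

*Proof.* See Appendix B.

**Remark 1.** If fourth moments are finite, $b_0=2^{13}D^2\,\mathbb E\|p_t\|^4$ works. For Gaussian noise, $b$ can thus be chosen from the dimensions alone. If nothing is known about the law, one may let the batch size tend to infinity arbitrarily slowly. The same proof then gives error $e^{-ck}$ after $k$ stages.

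#### 2) Lower bounds

Suppose that $\mathcal S$ is not of type I. Fix a unit matrix $E\in\mathcal S_2$ orthogonal to $\mathcal S$, and take it in $\mathcal S_1$ if the type is III. Consider the nearby systems
$$y_t=\Big(M+\sum_{i=1}^rp_{i,t}(M_i+\theta_iE)\Big)z_t,\qquad p_t\sim\mathcal N(0,I_r), \tag{5}$$
with noise spaces $\mathcal S^\theta$. Draw $\theta\in\mathbb R^r$, independently of the seed and the noise, from the density $\pi(\theta)\propto\max\{a-\|\theta\|,0\}^2$. For an estimator based on $T\ge1$ transitions, let $\mathrm{err}=\operatorname{gap}(\hat{\mathcal S},\mathcal S^\theta)$. The experiment and the estimator may use $M$, $M_i$ and $E$.

An experiment consists of *$n_r$ independent rollouts of length $\ell$* if its transitions form $n_r$ groups of size $\ell$, and each $z_t$ depends only on the seed and the earlier outputs in its own group. This includes the designs in [2], [3]. Put $q=r+1-\rho$, so that $1\le q\le r$.

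**Theorem 3.** For every sufficiently small $a>0$, the following hold for all $s>0$. The constants do not depend on the experiment, the estimator, $T$, $n_r$ or $s$.

(i) For every experiment, $\mathbb P\{\mathrm{err}\le s\}\le C^{T+1}s^{1/2}$.

(ii) For independent rollouts and $0<\beta<\min\{q,2\}$, $\ \mathbb P\{\mathrm{err}\le s\}\le C_{\ell,\beta}\,n_r\,s^\beta$.

(iii) If $\mathcal S$ is of type III, then for every experiment $\mathbb P\{\mathrm{err}\le s\}\le C(Ts^2)^{1/4}$.

*Proof.* See Appendix C.

**Remark 2.** By (i) and the Borel–Cantelli lemma, almost surely $\mathrm{err}\ge e^{-C'T}$ for all large $T$. The types are semialgebraic conditions, so the type is locally constant outside a null set. For almost every type II system and small $a$, all the systems (5) are therefore of type II. Theorems 2 and 3 then concern the same systems, and the optimal error is $e^{-\Theta(T)}$.

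**Remark 3.** Theorem 2 also finds exactly the part of $M$ that can be learned quickly. For $E\in\mathcal S_1$, Appendix C gives $Ez=\sum_iv_iM_iz$ with $\|v\|\le\kappa$. Replacing $M$ by $M+\delta E$ thus amounts to shifting $p_t$ by $\delta v$. Under Gaussian noise, the Kullback–Leibler divergence of the data is at most $T\kappa^2\delta^2/2$. Shifts with $\delta=o(T^{-1/2})$ cannot be detected.

#### 3) Generic systems

**Theorem 4.** Let $n,d\ge2$ and $1\le r<nd$. For almost every $(M_1,\dots,M_r)\in(\mathbb R^{n\times d})^r$, the span $\mathcal S$ has the following type.

| Number of directions | Type |
|---|---|
| $r\le n-1$ | I |
| $n\le r\le n+d-3$ | II if $f$ has a zero in $\mathcal X$, otherwise III |
| $r=n+d-2$ | II if the zeros of $f$ in $\mathcal X$ span $\mathcal S^\perp$, otherwise III |
| $r\ge n+d-1$ | III |

Type II has positive measure for each $r$ in the second row.

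*Proof.* See Appendix D.

For state noise, topology forces a zero in almost all of the second row.

**Corollary 1.** Let $d=n$. Almost every $\mathcal S$ is of type II if $n\le r\le2n-6\log_2n-6$. When $n=2^j+1$, this holds for all $n\le r\le2n-3$.

*Proof.* Suppose that $f$ has no zero. Then $(w,z)\mapsto(w^\top M_iz)_i$ is a nonsingular bilinear map, meaning that it vanishes only when $w=0$ or $z=0$. It remains nonsingular if the target is enlarged.

By the Hopf–Stiefel theorem [18, Ch. 12], such a map into $\mathbb R^h$ requires $\binom hk$ to be even for $h-n<k<n$. For $n=2^j+1$, the number $\binom{2n-3}{n-1}$ is odd. Hence $r>2n-3$.

For general $n$, such a map into $\mathbb R^{r+1}$ with $r\ge n$ gives an immersion of $\mathbb{RP}^{n-1}$ in $\mathbb R^r$ [19]. Davis [20] proved that $\mathbb{RP}^{2(k+\alpha(k)-1)}$ does not immerse in $\mathbb R^{4k-2\alpha(k)}$, where $\alpha(k)$ counts the ones in the binary expansion of $k$. Take $k=\lfloor(n-1)/2-\log_2n\rfloor$, which is positive when the stated range is nonempty. Since $\alpha(k)\le\log_2n$, we get $r>2n-6\log_2n-6$.

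In both stated ranges $f$ therefore has a zero, and Theorem 4 applies. ∎

## IV. EXAMPLES

### A. Simple example

Take $n=d=5$ and six generic directions with Gaussian noises. For almost every state, the next state has a nondegenerate Gaussian law. Nevertheless, the system is of type II by Corollary 1, and Algorithm 1 converges exponentially. Here $q=2$, so independent rollouts of fixed length cannot achieve error $n_r^{-1/2-\epsilon}$ for any $\epsilon>0$. The whole gain comes from adaptation.

For $n=d=r=4$, type II again has positive measure. Type III also occurs on an open set, near the directions that represent quaternion multiplication, for which $f\equiv1$. The dimensions alone do not always determine the rate.

### B. Network example

Consider diffusion on a connected graph with $n\ge2$ nodes and independently fluctuating edge weights, as in [2]. The edge $jk$ contributes the direction $M_{jk}=(e_j-e_k)(e_j-e_k)^\top$. The estimator is not told this structure.

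**Theorem 5.** The span of the $M_{jk}$ is of type II if the graph has no triangle, and of type III otherwise.

*Proof.* If $z$ has distinct entries, then $\mathcal Sz=\mathbf 1^\perp$. So $\mathcal S_2$ contains the nonsymmetric matrix $(e_1-e_2)e_1^\top$, and the type is not I.

Suppose that $1,2,3$ form a triangle. Let $E=(e_1-e_2)(e_2-e_3)^\top-(e_2-e_3)(e_1-e_2)^\top$ and $m_{jk}=w^\top M_{jk}z$. Expanding gives
$$(w^\top Ez)^2=(m_{13}-m_{12}-m_{23})^2-4m_{12}m_{23}\le Cf(wz^\top).$$
Thus $E\in\mathcal S_1$. It is nonzero and antisymmetric, so $E\notin\mathcal S$.

Suppose now that there is no triangle, and let $E\in\mathcal S_1$. Then $w^\top Ez=0$ whenever every edge $jk$ has $w_j=w_k$ or $z_j=z_k$. Taking $z=\mathbf 1$ gives $E\mathbf 1=0$. Taking $w=e_j$ and $z=e_k$ gives $E_{jk}=0$ for distinct nonadjacent $j,k$.

For an edge $jk$, let $w=e_j+e_k$, and let $z$ be the indicator of $j$ and its neighbors other than $k$. This pair is admissible because $j$ and $k$ have no common neighbor. It gives $0=(Ez)_j+(Ez)_k=-E_{jk}+E_{kj}$. Hence $E$ is a weighted Laplacian of the graph, so $E\in\mathcal S$. ∎

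## V. CONCLUSIONS

Two inclusions of matrix spaces decide whether multiplicative noise directions can be identified exactly, exponentially fast, or no faster than the square-root rate. The results concern the number of transitions in the ideal model (1), with exact state placement and no sensor noise. The constants are not optimized, and the design steps of Algorithm 1 are nonconvex problems for which we claim no efficient method. The sharp exponent and an efficient implementation remain open.

## APPENDIX A: The Proof of Theorem 1

Let $\mathcal K_j=\{E:Ez^{(i)}\in\mathcal Sz^{(i)}\text{ for }i\le j\}$. Almost surely $\dim\mathcal Sz^{(i)}=\rho$ for all $i$, so $\mathcal K_j\supseteq\mathcal S_2$ by Lemma 1. If some $E\in\mathcal K_j$ lies outside $\mathcal S_2$, then the same lemma shows that almost surely $E\notin\mathcal K_{j+1}$. The dimension can drop at most $N$ times, so $\mathcal K_N=\mathcal S_2$.

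Given $z^{(j)}$, the outputs are i.i.d. and their covariance has range $\mathcal Sz^{(j)}$. Their support therefore has affine hull $Mz^{(j)}+\mathcal Sz^{(j)}$. The samples are almost surely dense in the support, so finitely many of them have this affine hull. If $p_t$ has a density, the outputs have a density on the hull, and $n+1$ samples suffice. Then $\mathcal V_j=\mathcal Sz^{(j)}$, which proves both claims. ∎

## APPENDIX B: The Proof of Theorem 2

We first show that the envelope tracks $f$ down to an exponentially small floor.

**Lemma 2.** For $b\ge b_0$ there are random variables $K_k\ge1$ and $\epsilon_k>0$ such that, on $\mathcal X$,
$$f\le K_kg_k,\qquad g_k\le4K_kf+\epsilon_k,$$
with $\sup_k\mathbb EK_k<\infty$ and $\mathbb E\epsilon_k\le C(3/4)^k$.

*Proof.* For the noises in step 2, put
$$\Gamma_j=\frac1{2b}\sum_{s=1}^b(p_{j,2s}-p_{j,2s-1})(p_{j,2s}-p_{j,2s-1})^\top.$$
Then $|Y_j-f(\xi_j)|\le\|\Gamma_j-I_r\|f(\xi_j)$. Call a stage *good* if $\sum_j\|\Gamma_j-I_r\|\le1/8$. This event is independent of the earlier stages. By the law of large numbers, a stage is bad with probability at most $1/32$ once $b\ge b_0$. With fourth moments, $\mathbb E\|\Gamma_j-I_r\|^2\le4\mathbb E\|p_t\|^4/b$, and Markov's inequality gives the value in Remark 1.

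We construct integers $\lambda_k,\mu_k\ge0$ and $\nu_k$ with
$$f\le2^{\lambda_k}g_k,\qquad g_k\le\max\{2^{\mu_k+2}f,\ 2^{\nu_k}\}. \tag{6}$$
Start with $2^{\lambda_0}\ge\max f$ and $\mu_0=\nu_0=0$. Write $g=g_{k-1}$, $g'=g_k$ and $R=2^{\lambda_{k-1}}$. We always have $g/2\le g'\le2g$.

In a good stage, (4) gives $|\hat f-f|\le Rg/8$. Where $f\le Rg/4$, we have $f\le Rg'/2$. Elsewhere $\hat f\ge f/2$, so $g'\ge\min\{2g,f\}$. In both cases
$$f\le\max\{1,R/2\}\,g'.$$
If moreover $R=1$, then $g'\le\max\{g/2,\,2f+g/4\}\le\max\{g/2,\,4f\}$. The following updates of $(\lambda,\mu,\nu)$ therefore preserve (6):

- after a bad stage, $(\lambda+1,\mu+1,\nu+1)$;
- after a good stage with $\lambda\ge1$, $(\lambda-1,\mu+1,\nu+1)$;
- after a good stage with $\lambda=0$, $(0,\max\{\mu-1,0\},\nu-1)$.

Set $K_k=2^{2\lambda_k+\mu_k}$ and $\epsilon_k=2^{2\lambda_k+\nu_k}$. The pointwise bounds follow from (6). A bad stage multiplies both variables by 8. A good stage halves $\epsilon$ and replaces $K$ by $\max\{K/2,1\}$. Hence $\mathbb E\epsilon_k\le\frac34\mathbb E\epsilon_{k-1}$ and $\mathbb EK_k\le1+\frac34\mathbb EK_{k-1}$. ∎

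**Lemma 3.** There are $C,\gamma>0$ such that, for $0<\epsilon\le1$, any $E$ with $\langle E,\xi\rangle^2\le f(\xi)+\epsilon$ on $\mathcal X$ satisfies $\operatorname{dist}(E,\mathcal S_1)\le C\epsilon^\gamma$.

*Proof.* We use the Łojasiewicz inequality [21, Cor. 2.6.7]. If $\varphi,\psi\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\varphi$ does, then $\psi\le C\varphi^\gamma$ for some $C,\gamma>0$. Apply it to
$$\varphi(E)=\max_{\xi\in\mathcal X}\max\{\langle E,\xi\rangle^2-f(\xi),0\},\qquad\psi(E)=\operatorname{dist}(E,\mathcal S_1)$$
on the compact set $\{\varphi\le1\}$. ∎

*Proof of Theorem 2.* By Markov's inequality and the Borel–Cantelli lemma, the following hold almost surely for all large $k$: $K_k\le k^2$, $\epsilon_k\le(4/5)^k$, and the $N$ noise vectors in step 4 have norm at most $k$.

Let $|E|_k=\max_\xi|\langle E,\xi\rangle|/\sqrt{g_k(\xi)}$. By (4) and the Cauchy–Schwarz inequality,
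$$|E|_k^2/N\le G_k(E)\le N|E|_k^2. \tag{7}$$
The least constant $\kappa$ in the definition of $\mathcal S_1$ is a norm on that space, so it is at most $C\|E\|$. Lemma 2 then gives $G_k(E)\le Ck^2\|E\|^2$ on $\mathcal S_1$. By the Courant–Fischer theorem, $\dim\hat{\mathcal S}_k\ge\dim\mathcal S_1$ for large $k$.

For arbitrary $E$, Lemma 2 gives $\langle E,\xi\rangle^2\le4k^2|E|_k^2\,(f(\xi)+(4/5)^k)$. Lemma 3, applied after rescaling $E$, yields
$$\operatorname{dist}(E,\mathcal S_1)\le\tau_k|E|_k,\qquad\tau_k=Ck(4/5)^{\gamma k}. \tag{8}$$
By (7) and (8), each unit matrix in $\hat{\mathcal S}_k$ is within $\tau_k\sqrt{Nk^3}$ of $\mathcal S_1$. Once this number is below one, the two spaces have equal dimension, and the number bounds their gap.

Finally, $|\langle\hat M_k-M,\zeta_j\rangle|\le k\sqrt{f(\zeta_j)}\le k^2\sqrt{g_k(\zeta_j)}$. By (4), $|\hat M_k-M|_k\le Nk^2$, and (8) gives $\operatorname{dist}(\hat M_k-M,\mathcal S_1)\le Nk^2\tau_k$. Both errors decay exponentially in $k$, and hence in $T$. ∎

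## APPENDIX C: The Proof of Theorem 3

The Fisher information of one transition need not be bounded. We instead track how much the joint law of parameter and data changes when the parameter is shifted.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is at most 2 and at most the Kullback–Leibler divergence, and it does not increase under measurable maps. Let $P_\theta^z$ be the law of the output of (5) at $z$.

**Lemma 4.** For each $z$, the set
$$\Lambda_z=\{\vartheta\in\mathbb R^r:(-\vartheta^\top,1)\text{ is in the row space of }L_z\}$$
is empty or an affine subspace of codimension at least $q$. For $\Delta\ne0$,
$$H^2(P_\theta^z,P_{\theta+\Delta}^z)\le8\min\{1,\ \|\Delta\|^2/\operatorname{dist}(\theta,\Lambda_z)^2\}.$$

*Proof.* If $Ez=0$, the set is empty and the laws coincide. Otherwise the vectors $(-\vartheta^\top,1)$, $\vartheta\in\Lambda_z$, span the row space, and $\dim\Lambda_z\le\rho-1$ by Lemma 1.

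The bound is trivial for $\theta\in\Lambda_z$. For other $\theta$, let $\theta^*$ be the nearest point of $\Lambda_z$, and put $v=(\theta-\theta^*)/\|\theta-\theta^*\|^2$. The vector $(v,v^\top\theta^*)$ is orthogonal to the spanning vectors, so it lies in $\ker L_z$. With $V_\theta=[M_1z\ \cdots\ M_rz]+Ez\,\theta^\top$, this gives $V_\theta v=Ez$. Therefore
$$V_{\theta+\Delta}=V_\theta(I_r+F),\qquad F=v\Delta^\top,\qquad\|F\|=\|\Delta\|/\operatorname{dist}(\theta,\Lambda_z).$$
It suffices to compare the laws of $(I_r+F)p$ and $p$ for standard Gaussian $p$. If $\|F\|\le1/2$, their divergence is
$$\operatorname{tr}F-\log(1+\operatorname{tr}F)+\tfrac12\|F\|^2\le\tfrac32\|F\|^2,$$
since $F$ has rank one. If $\|F\|>1/2$, use $H^2\le2$. ∎

Let $\mathcal D_t$ consist of the seed and the first $t$ outputs. Let $Q_t^\Delta$ be the law of $(\theta-\Delta,\mathcal D_t)$, and define
$$\omega_t(\delta)=\sup_{\|\Delta\|\le\delta}H^2(Q_t^0,Q_t^\Delta).$$
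Since $\sqrt\pi$ is Lipschitz with compact support, $\omega_0(\delta)\le C\min\{1,\delta^2\}$.

The law $Q^\Delta_{t+1}$ is obtained from $Q_t^\Delta$ by adjoining the kernel $P^{z}_{\theta+\Delta}$, where $z=z_{t+1}$. Thus
$$H^2(Q^0_{t+1},Q^\Delta_{t+1})=H^2(Q^0_t,Q^\Delta_t)+\int H^2(P^z_\theta,P^z_{\theta+\Delta})\sqrt{dQ^0_t\,dQ_t^\Delta}.$$
Bounding the geometric mean by the arithmetic mean shows that the integral is at most $\frac12\mathbb E\{H^2(P^z_\theta,P^z_{\theta+\Delta})+H^2(P^z_{\theta-\Delta},P^z_\theta)\}$. Lemma 4 gives
$$\omega_{t+1}(\delta)\le\omega_t(\delta)+8\,\mathbb E\min\{1,\ \delta^2/\operatorname{dist}(\theta,\Lambda_{z_{t+1}})^2\}. \tag{9}$$
The next lemma limits how close to $\theta$ the experiment can place $\Lambda_z$.

**Lemma 5.** Let $0<\beta<j\le r$ with $j$ an integer, and suppose that $\omega_t(\delta)\le W\delta^\beta$ for all $\delta>0$. Let $\Lambda$ be determined by $\mathcal D_t$, and be empty or an affine subspace of codimension at least $j$. Then
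$$m(s):=\mathbb P\{\operatorname{dist}(\theta,\Lambda)\le s\}\le C_{r,j,\beta}\,Ws^\beta .$$

*Proof.* For any event $U$, the triangle inequality in $L^2$ gives $Q(U)\le2H^2(Q,Q')+2Q'(U)$. Hence, for $L\ge1$ and $\|\Delta\|\le Ls$,
$$m(s)\le2W(Ls)^\beta+2\,\mathbb P\{\operatorname{dist}(\theta-\Delta,\Lambda)\le s\}.$$
Average over $\Delta$ uniform in the ball of radius $Ls$. The last event requires $\operatorname{dist}(\theta,\Lambda)\le(L+1)s$. Given $\theta$ and $\Lambda$, it has probability at most $C_rL^{-j}$, by comparison of volumes. So
$$m(s)\le2W(Ls)^\beta+2C_rL^{-j}\,m((L+1)s).$$
Since $\beta<j$, we can fix $L$ with $2C_rL^{-j}(L+1)^\beta\le1/2$. Iterating, and using $m\le1$, gives $m(s)\le4W(Ls)^\beta$. ∎

*Proof of Theorem 3.* The matrix $E-\sum_i\theta_iM_i/\|M_i\|^2$ is orthogonal to $\mathcal S^\theta$, and its inner product with $M_i+\theta_i'E$ is $\theta'_i-\theta_i$. Hence $\|\theta-\theta'\|\le C\operatorname{gap}(\mathcal S^\theta,\mathcal S^{\theta'})$ on the ball of radius $a$.

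Let $\hat\theta$ minimize $\operatorname{gap}(\hat{\mathcal S},\mathcal S^{\hat\theta})$ on that ball. Then $\|\hat\theta-\theta\|\le C\,\mathrm{err}$. Lemma 5 with $\Lambda=\{\hat\theta\}$ shows that, for $0<\beta<r$,
$$\omega_T(\delta)\le W\delta^\beta\ \text{ for all }\delta\quad\Longrightarrow\quad\mathbb P\{\mathrm{err}\le s\}\le CWs^\beta. \tag{10}$$

(i) Fix $0<\beta<\min\{q,2\}$, and suppose that $\omega_t(\delta)\le W\delta^\beta$ for all $\delta$. By Lemma 5, the expectation in (9) is at most
$$\int_0^1\mathbb P\{\operatorname{dist}(\theta,\Lambda_{z_{t+1}})\le\delta u^{-1/2}\}\,du\le CW\delta^\beta\int_0^1u^{-\beta/2}\,du. \tag{11}$$
The last integral is finite, so induction gives $\omega_t(\delta)\le C^{t+1}\delta^\beta$. Apply (10) with $\beta=1/2$.

(ii) Each expectation in (9) is unchanged if all the other rollouts are deleted from the experiment. By the induction above and (11), it is at most $C^{\ell+1}\delta^\beta$. Summing over the $n_r\ell$ transitions gives $\omega_T(\delta)\le C_{\ell,\beta}\,n_r\delta^\beta$. Apply (10).

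(iii) If $\vartheta\in\Lambda_z$, some $w$ satisfies $w^\top Ez=1$ and $w^\top M_iz=-\vartheta_i$ for all $i$. Since $E\in\mathcal S_1$, this forces $\|\vartheta\|\ge1/\kappa$. In particular, the vector $v$ in Lemma 4 has norm at most $\kappa$ at $\theta=0$, as used in Remark 3.

Take $a\le1/(2\kappa)$. All the distances in (9) are then at least $1/(2\kappa)$. Hence $\omega_T(\delta)\le\min\{2,CT\delta^2\}\le C'T^{1/4}\delta^{1/2}$. Apply (10). ∎

## APPENDIX D: The Proof of Theorem 4

Each generic property below holds outside a proper complex algebraic set, and hence for almost every real tuple.

Let $r\le n-1$. For fixed $z\ne0$, the map $(M_i)\mapsto[M_1z\ \cdots\ M_rz]$ is onto $\mathbb C^{n\times r}$. The matrices of rank below $r$ have codimension $n-r+1\ge2$ there. A count of fiber dimensions shows that, for a generic tuple, the set of $z\in\mathbb C^d$ where the rank drops has codimension at least two.

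Let $E\in\mathcal S_2$. Outside this set, Lemma 1 gives $Ez=\sum_ic_i(z)M_iz$ with unique coefficients, which are regular rational functions. A rational function without poles in codimension one is a polynomial. Since the $c_i$ are homogeneous of degree zero, they are constants, and they are real. Thus $E\in\mathcal S$.

Now let $r\ge n$. Generically $\rho=n$, so $\mathcal S_2=\mathbb R^{n\times d}\ne\mathcal S$. If $f$ has no zero, compactness gives $\mathcal S_1=\mathbb R^{n\times d}$, and the type is III. If the zeros span $\mathcal S^\perp$, then $\mathcal S_1=\mathcal S$, because every element of $\mathcal S_1$ is orthogonal to them.

The complex projective variety of rank-one matrices is smooth and irreducible. It has dimension $n+d-2$ and lies in no hyperplane. Let $Z$ be its intersection with the $r$ hyperplanes $\operatorname{tr}(M_i^\top\xi)=0$. The real points of $Z$ are the zeros of $f$, up to sign. By Bertini's theorem, the intersection is generically transverse. In particular, it is empty for $r\ge n+d-1$, which proves the last row.

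Suppose that $r\le n+d-3$. If an irreducible projective variety of dimension at least two spans its ambient space, then a general hyperplane section is irreducible and spans the hyperplane [22, Prop. 18.10]. Applying this $r$ times shows that $Z$ is irreducible and spans the complexification of $\mathcal S^\perp$. If $Z$ has a real point, the implicit function theorem gives a real submanifold through it of dimension $\dim_{\mathbb C}Z$. This submanifold is Zariski dense in $Z$, so the real points span $\mathcal S^\perp$. This proves the second row.

Suppose that $r=n+d-2$ and that $f$ has a zero. By transversality, $\xi\mapsto(\langle M_i,\xi\rangle)_i$ is a local diffeomorphism from $\mathcal X$ to $\mathbb R^r$ at each of its finitely many zeros. Hence $\operatorname{dist}(\xi,f^{-1}(0))^2\le Cf(\xi)$ on $\mathcal X$. Every $E$ orthogonal to the zeros therefore lies in $\mathcal S_1$. This proves the third row.

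Finally, choose the $M_i$ to be distinct members of $\{e_je_1^\top:2\le j\le n\}\cup\{e_1e_j^\top:2\le j\le d\}$. Then $e_1e_1^\top$ is a zero at which the above map is a submersion. Such a zero persists under small perturbations, so type II has positive measure throughout the second row. ∎
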